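# Generalized Iterative Scaling for Optimal Transport with Fourier Constraints: Sharp Local Rates over All Normalizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized iterative scaling (GIS) requires affine constraints to be written with a nonnegative column-stochastic matrix. We ask how fast the best such normalization makes the Sinkhorn/GIS algorithm of von Lindheim and Steidl, when Fourier coefficients of the target measure are prescribed on the $d$-dimensional torus. We count iterations per factor $\mathrm e$ of error reduction, in the worst case near the solution. The cost and the regularization are fixed, the grid has more than $3N$ points per axis for frequencies up to $N$, and the density of the solution is bounded above and below.

For any $n$ frequencies, the standard normalization needs order $n$ iterations, and every normalization needs at least order $\log n$. For the frequency cube $[-N,N]^d$, the optimum is $(2^{d+1}+o(1))\log^dN$, provided that the oversampling tends to infinity and the densities converge uniformly to a continuous function. For a planar disc of radius $N$, the optimum has order $N^{2/3}$. Both rates are attained by explicit normalizations that do not depend on the data. Up to constants, the lower bounds also hold for reducing the error by a fixed factor with any block-iterative schedule chosen in advance.

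## 1 Introduction

Entropic optimal transport (OT) with additional affine constraints is an information projection problem in which some of the individual projections have no closed form. Von Lindheim and Steidl [16] replace each of these by one step of generalized iterative scaling (GIS) [6] and prove convergence, extending the block-iterative method RBI-SMART [4]. Their first application is to find the measure closest to a given one under moment constraints, such as prescribed Fourier coefficients on the torus.

Before GIS can be run, the constraints must be brought into the form $A\nu=b$ with $A$ nonnegative and column-stochastic. We call this a *normalization*. In [16, Sec. 3.2], it is obtained by shifting, rescaling and appending a row. The authors observe that such choices affect the speed and leave their influence open. Their convergence theorem holds for every normalization, with any number of rows. It is therefore natural to ask how much can be gained by choosing the best one.

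The closest earlier work that we know is by Salakhutdinov, Roweis and Ghahramani [14]. They compute the Jacobian of GIS and recommend translating and whitening the constraint functions. Further variants and accelerations are studied in [15], and linear convergence of exact iterative projections in [7]. Whitening does not settle our question, since sines and cosines are already white for the uniform measure. We are not aware of an earlier determination of the best rate over all normalizations of Fourier constraints.

In this paper, we determine this rate for cubes and discs of frequencies, under the assumptions listed in the abstract. For the first $N$ frequencies on the circle, the local iteration count drops from order $N$ to $(4+o(1))\log N$, and no normalization does better. In the plane, the shape of the frequency set is decisive. The square $[-N,N]^2$ needs $(8+o(1))\log^2N$ iterations. The inscribed disc imposes fewer constraints, but needs order $N^{2/3}$. The reason is that every vertex of the convex hull of the frequencies costs a constant number of iterations.

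The rows of a normalization form a partition of unity by nonnegative trigonometric polynomials. Such polynomials cannot have many large coefficients near the boundary of their spectrum. We quantify this with inequalities of Carleman and Helson [5, 9], Yudin [17, 8], and McGehee, Pigno and Smith [11]. Related inequalities for convex spectra in $\mathbb R^d$ were obtained recently in [2, 3]. For the exact constant, we sharpen Helson's inequality for nonnegative polynomials and build a matching partition of unity from its extremal functions.

Section 2 sets up the problem. Section 3 expresses the rate through a quadratic form and develops general lower bounds and constructions. These are applied to cubes, polygons and discs in Section 4. Section 5 discusses the scope of the results and open questions.

## 2 Preliminaries and Notation

### 2.1 Notation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, let $G\subset\mathbb T^d$ be the grid of points $2\pi m/M$, $m\in\mathbb Z^d$, and let $\mathbb E$ denote the average over $G$. We set $e_k(y)=\mathrm e^{\mathrm ik\cdot y}$. A *polynomial* is a finite sum $g=\sum_k\hat g(k)e_k$. Its spectrum is the support of $\hat g$, and its degree is the largest $|k|_\infty$ in the spectrum. Integrals and the norms $\|\cdot\|_p$ refer to the normalized Haar measure on $\mathbb T^d$. We often use that $\mathbb Eg=\int g$ if $g$ has degree less than $M$.

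The Fejér kernel $\Phi_N\ge0$ is given by $\hat\Phi_N(m)=\prod_l(1-|m_l|/N)_+$. The symbols $\odot$ and $/$ denote entrywise operations, and $\mathrm{KL}(p,q)=\sum(p\log\frac pq-p+q)$.

Throughout, $\Lambda\subset\mathbb Z^d\cap[-N,N]^d$ satisfies $0\in\Lambda=-\Lambda\neq\{0\}$, and
$$M>3N.$$
We denote by $V$ the space of real polynomials with spectrum in $\Lambda$. For a function $f$ on $G$, we set $\Pi f=\sum_{k\in\Lambda}\mathbb E[fe_{-k}]e_k$.

### 2.2 Optimal Transport with Fourier Constraints

Let $\mu$ be a positive probability vector on a finite subset of $\mathbb T^d$. Let $c$ be a continuous cost on $\mathbb T^d\times\mathbb T^d$, let $\varepsilon>0$, and put $K=\exp(-c/\varepsilon)$. Given numbers $z_k$ with $z_0=1$, we consider plans $\pi$ from $\mu$ to $G$ and the problem
$$
\min_\pi\mathrm{KL}(\pi,K)\quad\text{subject to}\quad\pi\mathbb 1=\mu,\qquad\sum_{y\in G}(\pi^{\mathrm T}\mathbb 1)_y\,e_{-k}(y)=z_k\quad(k\in\Lambda).\tag{2.1}
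$$
We assume that some positive probability vector has these Fourier coefficients. Then the solution is $\pi^*=\operatorname{diag}(u^*)K\operatorname{diag}(v^*)>0$ with $\log v^*\in V$. Let $\nu^*$ be its second marginal and $w=M^d\nu^*$ its density, so that $\mathbb Ew=1$. Let $\rho$ and $\kappa$ satisfy
$$\rho^{-1}\le w\le\rho,\qquad\kappa=\exp\big(-2(\max c-\min c)/\varepsilon\big).$$
The constants in $\lesssim$ and $\asymp$ depend only on $d$, $\rho$ and $\kappa$.

A *normalization* is a matrix $A$ with finitely many nonzero rows $a_i$, regarded as functions on $G$, such that
$$a_i\ge0\text{ on }G,\qquad\sum_ia_i=1,\qquad\operatorname{span}\{a_i\}=V.$$
Its right-hand side $b_i=\mathbb E[a_iw]$ is determined by the $z_k$. Since the constraint set contains a positive vector, every nonnegative column-stochastic description of it without zero rows has this form. Algorithm 2 of [16] repeats
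$$
u\leftarrow\mu/Kv,\qquad v\leftarrow v\odot\exp\Big(A^{\mathrm T}\log\frac b{A(v\odot K^{\mathrm T}u)}\Big).\tag{2.2}
$$
It converges for every normalization by [16, Thm. 3.1].

The iteration acts on $\log v\in V$ modulo constants. Let $1-\lambda(A)$ be the spectral radius of its Jacobian at the solution. By [13, Thm. 10.1.4], this is the worst asymptotic convergence factor over all starting points. For small $\lambda(A)$, gaining a factor $\mathrm e$ thus takes about $1/\lambda(A)$ iterations. We study
$$\lambda^*=\sup_A\lambda(A),$$
where $A$ may depend on all the data, and even on the solution.

## 3 Normalizations and Their Rates

### 3.1 Linearization

The following computation extends [14, Eq. (9)] to the two-step iteration (2.2). Write $\langle f,f'\rangle=\mathbb E[f\overline{f'}w]$ and $r_x(y)=\pi^*_{xy}/(\mu_x\nu^*_y)$. Define the self-adjoint operators
$$Tf=\sum_i\frac{\langle f,a_i\rangle}{b_i}a_i,\qquad Rf=\sum_x\mu_x\langle f,r_x\rangle r_x.$$
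Both fix the constants, and both lie between $0$ and $I$ by the Cauchy–Schwarz inequality. Let $V_0=\{f\in V:\langle f,1\rangle=0\}$, and let $H$ be the compression of $I-R$ to $V_0$.

**Lemma 3.1.** *We have $\kappa I\le H\le I$ and*
$$\lambda(A)=\min_{0\ne f\in V_0}\frac{\langle Tf,f\rangle}{\langle H^{-1}f,f\rangle}.\tag{3.1}$$
*The $r_x$ extend to functions on $\mathbb T^d$ with values in $[\kappa,1/\kappa]$ and with a modulus of continuity depending only on $c$ and $\varepsilon$.*

*Proof.* The extension is
$$r_x(y)=\frac{K(x,y)}{(Kv^*)_x\sum_{x'}u^*_{x'}K(x',y)}.$$
It satisfies $|\log r_x(y)-\log r_x(y')|\le\frac2\varepsilon\max_{x'}|c(x',y)-c(x',y')|$. Together with $\langle r_x,1\rangle=1$, this proves the last assertion. For $f\in V_0$, we get
$$\langle f,r_x\rangle^2=\langle f,r_x-\kappa\rangle^2\le(1-\kappa)\langle f^2,r_x-\kappa\rangle.$$
Summing against $\mu_x$ and using $\sum_x\mu_xr_x=1$ gives $\langle Rf,f\rangle\le(1-\kappa)^2\langle f,f\rangle$. Hence $H\ge\kappa I$.

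For $v=v^*\mathrm e^f$, the plan after the $u$-update is $\pi^*_{xy}\mathrm e^{f(y)}/\langle\mathrm e^f,r_x\rangle$. To first order, its second marginal is $\nu^*(1+f-Rf)$. So the Jacobian of (2.2) is $I-T(I-R)$, which equals $I-TH$ on $V_0$. Since the rows span $V$, the operator $T$ is positive definite on $V_0$. Thus $TH$ is similar to $H^{1/2}TH^{1/2}$, whose eigenvalues lie in $(0,1]$. The smallest one is (3.1). ∎

It is convenient to pass from $f$ to the residual $g=\Pi(fw)$. This is a bijection of $V$, and of its complexification, because $\mathbb E[g\bar f]=\langle f,f\rangle$. The same identity and the Cauchy–Schwarz inequality give the second relation in
$$
\langle Tf,f\rangle=Q(g):=\sum_i\frac{|\mathbb E[a_ig]|^2}{\mathbb E[a_iw]},\qquad\langle f,f\rangle\le\mathbb E[|g|^2/w].\tag{3.2}
$$

**Lemma 3.2.**

1. *Every complex polynomial $g$ with spectrum in $\Lambda$ satisfies $Q(g)\ge\lambda(A)|\hat g(k)|^2$ for all $k\in\Lambda$.*
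2. *If $Q(g)\ge\gamma\|g\|_2^2$ for all $g\in V$, then $\lambda(A)\ge\kappa\gamma/\rho$.*

*Proof.* Since $H^{-1}\ge I$, we have $\langle Tf,f\rangle\ge\lambda(A)\langle f,f\rangle$ on $V_0$. As $T1=1$, this extends to $V$ and to its complexification. Moreover, $|\hat g(k)|^2=|\langle f,e_k\rangle|^2\le\langle f,f\rangle$, which proves the first part. The second follows from (3.1), (3.2) and $H^{-1}\le I/\kappa$. ∎

**Remark 3.3.** Suppose that the rows are only rescaled until the column sums are at most one. Then (3.1) still holds, with $T$ compressed to $V_0$ in the proof. Appending the missing row increases $T$. So this alternative never has a better local rate, and our lower bounds on the iteration count apply to it as well.

### 3.2 The Standard Normalization

Let $\varphi_1,\dots,\varphi_n$ with $n=|\Lambda|-1$ be the functions $\cos(k\cdot y)$ and $\sin(k\cdot y)$, taking one $k$ from each pair $\pm k\neq0$. The procedure in [16, Sec. 3.2] produces the rows $a_i=(\varphi_i-\xi)/\xi'$ and $a_0=1-\sum_{i\ge1}a_i$. Here $\xi=\min_{i,y}\varphi_i(y)$ and $\xi'=\max_y\sum_i(\varphi_i(y)-\xi)$.

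**Proposition 3.4.** *The standard normalization satisfies $1/\lambda(A)\asymp|\Lambda|$.*

*Proof.* We have $-1\le\xi\le-\frac12$, and hence $n/2\le\xi'\le2n$. Let $Q_1$ be the form $Q$ with $w$ replaced by $1$, so that $Q\asymp Q_1$. If $g\in V$ and $\mathbb Eg=0$, then $Q_1(t+g)=t^2+Q_1(g)$ for constants $t$. By orthogonality of the $\varphi_i$,
$$Q_1(g)=\frac{\|g\|_2^2}{2|\xi|\xi'}+\frac{\mathbb E[a_0g]^2}{\mathbb Ea_0}.$$
Lemma 3.2(2) gives $\lambda(A)\gtrsim1/n$. For the converse, apply Lemma 3.2(1) to $g=\cos(k\cdot y+\theta)$, with $k\ne0$ and $\theta$ chosen such that $\mathbb E[a_0g]=0$. ∎

### 3.3 Limits of Block-Structure

Splitting the constraints into blocks can accelerate GIS, see [4] and [16, Sec. 3.4]. We show that $\lambda^*$ limits this approach too. A *block* is a nonnegative column-stochastic matrix $A'$ with nonzero rows in $V$, which need not span $V$. Its GIS step is
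$$\pi\leftarrow\pi\operatorname{diag}\Big(\exp\Big(A'^{\mathrm T}\log\frac{A'\nu^*}{A'\pi^{\mathrm T}\mathbb 1}\Big)\Big).$$
The Hilbert space argument below is adapted from the proof of the quantum union bound in [12].

**Proposition 3.5.** *Fix a finite sequence of steps that consists of $n\geq1$ GIS steps for arbitrary blocks and any number of exact projections onto $\{\pi\mathbb 1=\mu\}$, in any order. If $n<1/(3\lambda^*)$, then there are starting plans $\pi^0=\operatorname{diag}(u)K\operatorname{diag}(v)$ with $\log v\in V$, arbitrarily close to $\pi^*$, whose final iterate satisfies*
$$\mathrm{KL}(\pi^*,\pi^{\rm end})>\tfrac14\mathrm{KL}(\pi^*,\pi^0).$$

*Proof.* We use the coordinate $\phi=\log(\pi/\pi^*)$, and write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $L^2(\pi^*)$. Step $t$ has Jacobian $I-U_t$ with $U_t$ self-adjoint and $0\le U_t\le I$. For an exact projection, $U_t$ is the conditional expectation given $x$. For a GIS step, it is the conditional expectation given $y$, followed by the operator $T$ of the block.

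Stack the $n$ blocks, each with the factor $1/n$. The operator $T$ of the resulting matrix is the average of those of the blocks. There is an $f\in V_0$ with
$$\langle Hf,f\rangle=1,\qquad\langle THf,Hf\rangle\le\lambda^*.$$
If the stacked rows span $V$, this follows from (3.1). Otherwise $T$ has a nontrivial kernel in $V_0$.

Put $\phi_0(x,y)=f(y)-\langle f,r_x\rangle$. Its conditional expectations given $x$ and $y$ are $0$ and $(I-R)f$. Hence $|\phi_0|=1$ and $\sum_t(U_t\phi_0,\phi_0)\le n\lambda^*$. Let $\phi_t=(I-U_t)\phi_{t-1}$ and $s=|\phi_{\rm end}|\le1$. Since $(U_t\phi_{t-1},\phi_{t-1})\le|\phi_{t-1}|^2-|\phi_t|^2$, the Cauchy–Schwarz inequality gives
$$1-s\le(\phi_0-\phi_{\rm end},\phi_0)=\sum_t(U_t\phi_{t-1},\phi_0)\le\sqrt{1-s^2}\sqrt{n\lambda^*}.$$
Thus $(1-s)/(1+s)\le n\lambda^*<\frac13$, that is, $s>\frac12$. Finally, $\mathrm{KL}(\pi^*,\pi^*\mathrm e^\phi)=\frac12|\phi|^2+O(|\phi|^3)$. So $\pi^0=\pi^*\mathrm e^{\eta\phi_0}$ works for all small $\eta>0$. ∎

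### 3.4 Lower Bounds from Fourier Inequalities

Every weighted $L^1$–$\ell^2$ inequality on $V$ bounds the speed of all normalizations at once.

**Lemma 3.6.** *Suppose that weights $\omega_k\ge0$ satisfy $\sum_{k\in\Lambda}\omega_k|\hat a(k)|^2\le\|a\|_1^2$ for all $a\in V$. Then $1/\lambda^*\ge9^{-d}\rho^{-1}\sum_{k\in\Lambda}\omega_k$.*

*Proof.* Let $W$ be the $d$-fold tensor power of the one-dimensional kernel $2\Phi_{2N}-\Phi_N$. It has degree less than $2N$, and $\hat W=1$ on $\Lambda$ and $\|W\|_1\le3^d$. As $M>3N$, each row satisfies $a_i(t)=\mathbb E[a_iW(t-\cdot)]$ on $\mathbb T^d$. Hence $\|a_i\|_1\le3^d\mathbb Ea_i$. By Lemma 3.2(1),
$$\lambda(A)\sum_k\omega_k\le\sum_k\omega_kQ(e_k)\le\rho\sum_i\frac{\|a_i\|_1^2}{\mathbb Ea_i}\le9^d\rho\sum_i\mathbb Ea_i=9^d\rho.\qquad∎$$

**Theorem 3.7.** *For every frequency set $\Lambda$ in the setting of Section 2, we have $1/\lambda^*\gtrsim\log|\Lambda|$.*

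*Proof.* In their proof of Littlewood's conjecture, McGehee, Pigno and Smith [11] show the following. If a polynomial $a$ on $\mathbb T$ has spectrum in $\{k_1<\dots<k_n\}$, then $\sum_j|\hat a(k_j)|/j\le C\|a\|_1$ with an absolute constant $C$.

For general $d$, choose $m\in\mathbb Z^d$ such that the numbers $k\cdot m$, $k\in\Lambda$, are distinct, and order $\Lambda$ accordingly. Applying the inequality to $s\mapsto a(y+sm)$ and integrating over $y$ gives the same inequality on $\mathbb T^d$. Since $|\hat a(k)|\le\|a\|_1$, Lemma 3.6 applies with $\omega_{k_j}=1/(Cj)$. ∎

### 3.5 Normalizations from Kernels

We turn to constructions. A *kernel* is an even polynomial $\Psi\in V$ with $\Psi\ge0$ and $\hat\Psi(0)=1$. We write $(\Psi*f)(t)=\mathbb E[\Psi(t-\cdot)f]$. Given kernels $\Psi_1,\dots,\Psi_S$ and positive weights $\beta_s$ with sum one, take the rows
$$a_{s,t}=\beta_sM^{-d}\Psi_s(t-\cdot),\qquad s=1,\dots,S,\quad t\in G.$$
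They are nonnegative and sum to one, and for $g\in V$,
$$Q(g)=\sum_s\beta_s\,\mathbb E\Big[\frac{(\Psi_s*g)^2}{\Psi_s*w}\Big].\tag{3.3}$$
They span $V$ whenever $Q$ is positive definite, as it will be in all our examples. Iteration (2.2) then becomes the following algorithm. It never stores $A$, and its GIS step costs $O(S)$ fast Fourier transforms (FFTs).

> **Algorithm 1** (Sinkhorn/GIS with a kernel normalization)
>
> Set $b_s=M^{-d}\sum_k\hat\Psi_s(k)z_ke_k$ for $s=1,\dots,S$, and set $v=\mathbb 1$. Repeat:
> 1. $u\leftarrow\mu/Kv$ and $\nu\leftarrow v\odot K^{\mathrm T}u$,
> 2. $v\leftarrow v\odot\exp\big(\sum_s\beta_s\,\Psi_s*\log\frac{b_s}{\Psi_s*\nu}\big)$.

Now let $\Lambda=P\cap\mathbb Z^d$ for a compact convex set $P=-P$. We call $B\subset\Lambda$ a *cell* if there is a $k\in B$ with
$$k\pm2(k'-k)\in P\quad\text{for all }k'\in B.$$
This says that $B$ lies in the Macbeath region [10] of $k$, shrunk by one half. Singletons are cells.

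**Lemma 3.8.** *For each cell $B$, there is a kernel $\Psi_B$ with $\hat\Psi_B\ge2^{-d-2}$ on $B$. If $S$ cells cover $\Lambda$, then their kernels with equal weights give $1/\lambda(A)\lesssim S$.*

*Proof.* The set $\Omega=(P-k)\cap(k-P)$ is convex and symmetric. Define a polynomial $F$ by
$$\hat F(m)=\frac{\operatorname{vol}\big(\frac12\Omega\cap(\frac12\Omega+m)\big)}{\operatorname{vol}(\frac12\Omega)},$$
where the volume is taken in the linear span of $\Omega$ (counting measure if $\Omega=\{0\}$). An autocorrelation is positive definite, so $F\ge0$. The spectrum of $F$ lies in $\Omega$. For $m\in\frac12\Omega$, the intersection contains $\frac12m+\frac14\Omega$, so that $\hat F(m)\ge2^{-d}$. Set
$$\Psi_B(y)=\frac{F(y)(1+\cos(k\cdot y))}{1+\hat F(k)}.$$
The sets $\Omega\pm k$ lie in $P$, and so does $\Omega$ by convexity. Hence $\Psi_B$ is a kernel. For $k'\in B$, we have $k'-k\in\frac12\Omega$ and $\hat\Psi_B(k')\ge\frac14\hat F(k'-k)\ge2^{-d-2}$.

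For a cover by $S$ cells, (3.3) gives $Q(g)\ge4^{-d-2}\|g\|_2^2/(\rho S)$. Now apply Lemma 3.2(2). ∎

## 4 Applications to Cubes and Discs

### 4.1 Frequencies in a Cube

In this section, $\Lambda=\mathbb Z^d\cap[-N,N]^d$. We index frequencies by a corner $\sigma\in\{\pm1\}^d$ and by their offset $j$ from that corner, writing $k(\sigma,j)=(\sigma_l(N-j_l))_{l=1}^d$. We also set
$$L=\log N,\qquad\tau=2^{-d-1}L^{-d}.$$

#### 4.1.1 An Inequality for Nonnegative Polynomials

Helson's inequality [9], due to Carleman [5] for $d=1$, states that every polynomial $F$ with spectrum in $\mathbb N_0^d$ satisfies
$$\sum_j\frac{|\hat F(j)|^2}{\prod_l(j_l+1)}\le\|F\|_1^2.\tag{4.1}$$
This controls one corner of the cube. For nonnegative polynomials, all $2^d$ corners together obey essentially half of this bound.

**Lemma 4.1.** *Let $J\ge2$ be an integer and $M\ge(J+1)N$. If a real polynomial $a$ of degree at most $N$ is nonnegative on $G$, then*
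$$\sum_{\sigma\in\{\pm1\}^d}\ \sum_{j\in\{0,\dots,N-1\}^d}|\hat a(k(\sigma,j))|^2\prod_l\frac{(1-j_l/N)^2}{j_l+1}\le\frac{(\mathbb Ea)^2}{2(1-1/J)^{2d}}.$$

*Proof.* For $s\in\mathbb Z^d$ with $|s|_\infty<J$, define
$$F_s(t)=\mathbb E[a\,\Phi_N(t-\cdot)\,e_{-Ns}]=\sum_m\hat\Phi_N(m)\,\hat a(Ns+m)\,e_m(t).$$
The equality holds because the averaged polynomial has degree less than $M$. In particular, $F_s=0$ if $|s|_\infty\ge2$, and $\int F_0=\mathbb Ea$. For all $t,\theta\in\mathbb T^d$, we obtain
$$0\le\mathbb E_y[a(y)\Phi_N(t-y)\Phi_J(\theta-Ny)]=\sum_{s\in\{-1,0,1\}^d}\hat\Phi_J(s)F_s(t)e_s(\theta).$$
Average this over all shifts of $\theta$ by half a period in an even number of coordinates. Only $s=0$ and $s\in\{\pm1\}^d$ survive, so that
$$F_0(t)+Z(\theta)\ge0,\qquad Z(\theta):=(1-1/J)^d\sum_\sigma F_\sigma(t)e_\sigma(\theta).$$
As a function of $\theta_1$, $Z$ is a real sinusoid with mean zero. Its amplitude is therefore at most $F_0(t)$, and its mean square is at most $F_0(t)^2/2$. Parseval's identity in $\theta$ yields
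$$\sum_\sigma|F_\sigma(t)|^2\le\frac{F_0(t)^2}{2(1-1/J)^{2d}}.$$
By Minkowski's inequality,
$$\sum_\sigma\|F_\sigma\|_1^2\le\bigg(\int\Big(\sum_\sigma|F_\sigma|^2\Big)^{1/2}\bigg)^2\le\frac{(\mathbb Ea)^2}{2(1-1/J)^{2d}}.$$
The frequencies of $F_\sigma$ have the form $(-\sigma_lj_l)_l$ with $j\ge0$. After reflecting coordinates, (4.1) applies to each $F_\sigma$ and gives the claim. ∎

#### 4.1.2 Derivation of the Optimal Kernels

Equality in Carleman's inequality holds for the functions $(1-r\mathrm e^{\mathrm iy})^{-2}$, $0\le r<1$. We place truncated copies of these at two opposite corners and mix over all scales. For large $N$, let
$$\delta=1/\log L,\qquad\mathcal S=\{\mathrm e^{-s\delta}:s\in\mathbb Z\}\cap[L/N,1/L],$$
so that $\delta|\mathcal S|=(1+o(1))L$. For $\alpha\in\mathcal S$, define the univariate polynomial
$$q_\alpha(y)=\gamma_\alpha\sum_{0\le m\le N/4}\mathrm e^{-\alpha m}\mathrm e^{-\mathrm imy},$$
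with $\gamma_\alpha>0$ chosen such that $\|q_\alpha\|_2=1$. Since $\alpha\to0$ and $\alpha N\to\infty$ uniformly on $\mathcal S$, we have $\gamma_\alpha^2=(2+o(1))\alpha$ uniformly. For $\sigma\in\{\pm1\}^d$ and $\alpha\in\mathcal S^d$, put
$$\Psi_{\sigma,\alpha}=|p|^2+\operatorname{Re}(e_{N\sigma}\,p^2),\qquad p(y)=\prod_lq_{\alpha_l}(\sigma_ly_l).\tag{4.2}$$
The first term has degree at most $N/4$ and mean one. The second has frequencies $\pm k(\sigma,j)$ with $0\le j_l\le N/2$. The sum is even and nonnegative, so it is a kernel. With $\psi(t)=2t\mathrm e^{-t}$, expanding $p^2$ gives
$$\hat\Psi_{\sigma,\alpha}(\pm k(\sigma,j))=\frac{1+o(1)}2\prod_l\psi(\alpha_l(j_l+1))\quad\text{if all }j_l\le N/4.\tag{4.3}$$
The other coefficients of the second term are nonnegative and bounded above by the same expression.

Call $k\in\Lambda$ *good* if $L^2\le N-|k_l|\le N/L^2$ for all $l$, and *bad* otherwise. We cover the bad frequencies by cells. Group the $k\in\Lambda$ by recording, for each $l$, the sign of $k_l$ and which of the sets
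$$\{0\},\qquad[(3/2)^i,(3/2)^{i+1}),\quad i\ge0,$$
contains $N-|k_l|$. Within a group, $|k_l'-k_l|\le\frac12(N-|k_l|)$, so each group is a cell. Only $O(L^{d-1}\log L)$ groups contain a bad frequency.

Give the kernel $\Psi_B$ of each such group the weight $L^{1/2-d}$. These weights sum to $o(1)$. Distribute the remaining weight equally over the pairs $(\sigma,\alpha)$ in (4.2). We denote the resulting matrix by $A_N$. It uses $O((L\log L)^d)$ kernels and depends only on $d$, $N$ and $M$.

#### 4.1.3 The Optimal Rate

**Theorem 4.2.** *Fix $d$, $c$ and $\varepsilon$. Consider problems (2.1) with $\Lambda=\mathbb Z^d\cap[-N,N]^d$, where $N\to\infty$ and $M/N\to\infty$. Assume that $\max_G|w-w_\infty|\to0$ for a continuous function $w_\infty>0$ on $\mathbb T^d$. Then*
$$\frac1{\lambda^*}=(2^{d+1}+o(1))\log^dN\qquad\text{and}\qquad\frac1{\lambda(A_N)}=(2^{d+1}+o(1))\log^dN.$$

The measure $\mu$ and the $z_k$ may vary with $N$. For an example, fix $\mu$ and a real polynomial $f$, put $v=\mathrm e^f$, and prescribe the Fourier coefficients of $v\odot K^{\mathrm T}(\mu/Kv)$. This vector is $\nu^*$ once $N\ge\deg f$, and its density converges uniformly by convergence of Riemann sums.

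*Proof.* We show that $\lambda^*\le(1+o(1))\tau$ and $\lambda(A_N)\ge(1-o(1))\tau$. Fix a small $\eta>0$. Constants may depend on $\eta$ and on the fixed data, but not on $N$.

*Step 1: Arbitrary normalizations.* Fix $J\geq2$. By approximating $(1-\eta/2)w_\infty$, choose a real polynomial $h$ of fixed degree $D$ with $(1-\eta)w\le h\le w$ on $G$ for all large $N$.

Let $A$ be any normalization. For $|k|_\infty\le N-D$, the polynomial $g=he_k$ has spectrum in $\Lambda$, and $\hat g(k)=\mathbb Eh\ge1-\eta$. Lemma 3.2(1) gives
$$(1-\eta)^2\lambda(A)\le\sum_i\frac{|\widehat{a_ih}(k)|^2}{\mathbb E[a_ih]}.$$
Apply Lemma 4.1 to each $a_ih$, with $N+D$ in place of $N$, and keep only the terms with all $j_l\ge2D$. Their frequencies satisfy $|k|_\infty\le N-D$, and their weights sum to $(1+o(1))2^dL^d$. Since $\sum_i\mathbb E[a_ih]\le1$, we conclude that
$$(1-\eta)^2\lambda(A)(1+o(1))2^dL^d\le\tfrac12(1-1/J)^{-2d},$$
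uniformly in $A$. As $\eta$ and $J$ are arbitrary, $\limsup\lambda^*/\tau\le1$.

*Step 2: Coefficients of the kernels.* If $|k|_\infty,|k'|_\infty>N/4$, let $\Gamma(k,k')$ be the average of $\hat\Psi_{\sigma,\alpha}(k)\hat\Psi_{\sigma,\alpha}(k')$ over $(\sigma,\alpha)$. Otherwise set $\Gamma(k,k')=0$.

The function $s\mapsto\psi(\mathrm e^s)^2$ is bounded and unimodal, and its integral is $\int_0^\infty4t\mathrm e^{-2t}\,\mathrm dt=1$. Hence the Riemann sums
$$\delta\sum_{\alpha\in\mathcal S}\psi(\alpha(j+1))^2$$
are bounded uniformly in $j\ge0$. They equal $1+o(1)$ uniformly for $L^2\le j\le N/L^2$, because then $(j+1)[L/N,1/L]\supset[2/L,L]$.

A frequency with $|k|_\infty>N/4$ occurs for at most two values of $\sigma$, and a good one for exactly two. By (4.3), we have $\Gamma(k,k)=O(\tau)$ for all $k$. For good $k$,
$$\Gamma(k,k)=(1+o(1))\cdot\frac2{2^d}\cdot\frac14\cdot(\delta|\mathcal S|)^{-d}=(1+o(1))\tau.$$
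For good frequencies, a bounded change of $j$ changes (4.3) by a factor $1+o(1)$, uniformly in $\alpha$. Using also the Cauchy–Schwarz inequality, we get for every fixed $D$ that
$$
\begin{aligned}
\Gamma(k,k')&=O(\tau)&&\text{for all }k,k',\\
\Gamma(k,k')&=(1+o(1))\tau&&\text{for good }k,k'\text{ with }|k-k'|_\infty\le D.
\end{aligned}\tag{4.4}
$$

*Step 3: The numerator in (3.1) for $A_N$.* For fixed $m$, summing the geometric series in $|p|^2$ shows that $\hat\Psi_{\sigma,\alpha}(m)\to1$ uniformly in $(\sigma,\alpha)$. Convolution with a kernel does not increase the maximum norm on $G$. Approximating $w_\infty$ by polynomials, we see that $\Psi_{\sigma,\alpha}*w-w\to0$ uniformly on $G$ and in $(\sigma,\alpha)$. Thus we can choose a new real polynomial $h$ of fixed degree $D$ such that, for large $N$,
$$\frac{1-2\eta}w\le h\le\frac1{\Psi_{\sigma,\alpha}*w}\quad\text{on }G\text{ for all }(\sigma,\alpha).$$
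For $g\in V$ and $\Psi=\Psi_{\sigma,\alpha}$, the corresponding expectation in (3.3) is at least
$$\mathbb E[h(\Psi*g)^2]=\sum_{k,k'}\hat h(k'-k)\hat\Psi(k)\hat\Psi(k')\hat g(k)\overline{\hat g(k')}.$$
Now $\hat\Psi$ vanishes for $N/4<|k|_\infty<N/2$, and $D<N/4$. So the sum splits into a low-frequency and a high-frequency part. The low-frequency part is the average of $h$ times a square, and we may drop it.

Let $g_{\rm bad}$ be the part of $g$ with bad frequencies. Each $k$ interacts with boundedly many $k'$. Hence, by (4.4), the average of the high-frequency part over $(\sigma,\alpha)$ satisfies
$$\sum_{k,k'}\hat h(k'-k)\Gamma(k,k')\hat g(k)\overline{\hat g(k')}\ge\tau\Big(\mathbb E[hg^2]-o(1)\|g\|_2^2-C\|g\|_2\|g_{\rm bad}\|_2\Big).$$
By Lemma 3.8, the cell kernels add at least $C^{-1}\sqrt L\,\tau\|g_{\rm bad}\|_2^2$ to (3.3). We absorb the mixed term using
$$2\|g\|_2\|g_{\rm bad}\|_2\le L^{-1/4}\|g\|_2^2+L^{1/4}\|g_{\rm bad}\|_2^2.$$
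For large $N$ and all $g\in V$, this yields
$$Q(g)\ge\tau\Big((1-3\eta)\,\mathbb E[g^2/w]+L^{1/4}\|g_{\rm bad}\|_2^2\Big).\tag{4.5}$$
In particular, $A_N$ is a normalization.

*Step 4: The denominator in (3.1).* Let $f\in V_0$ and $g=\Pi(fw)$. From $\kappa I\le H\le I$, we get $H^{-1}\le I+(I-H)/\kappa$, that is,
$$\langle H^{-1}f,f\rangle\le\langle f,f\rangle+\kappa^{-1}\sum_x\mu_x\langle f,r_x\rangle^2.$$
Let $\tilde r_x$ be the Fejér mean of $r_x$ on $\mathbb T^d$ of order $\lfloor N/4\rfloor$. By Lemma 3.1, $\|\tilde r_x\|_\infty\le1/\kappa$ and $\|r_x-\tilde r_x\|_\infty=o(1)$ uniformly in $x$. All frequencies of $\tilde r_x$ are bad, so
$$|\langle f,\tilde r_x\rangle|=|\mathbb E[g\tilde r_x]|\le\|g_{\rm bad}\|_2/\kappa.$$
Together with (3.2), we obtain
$$\langle H^{-1}f,f\rangle\le(1+o(1))\,\mathbb E[g^2/w]+2\kappa^{-3}\|g_{\rm bad}\|_2^2.$$
Comparing this with (4.5) gives $\lambda(A_N)\ge(1-4\eta)\tau$ for large $N$. ∎

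The gain survives when arithmetic is counted. With $A_N$, the GIS steps need $O(L^{2d}\log^dL)$ FFTs per factor $\mathrm e$, whereas the standard normalization needs order $N^d$ iterations.

### 4.2 Frequencies in a Polygon or a Disc

Now let $d=2$. The lower bound rests on an inequality of Yudin [17], see also Fournier [8]. In [8], it is stated for boundary points of strictly convex sets. We include a proof for vertices of polygons. It follows the dual method of Yudin, using a standard recursion from proofs of Paley's inequality.

**Lemma 4.3.** *If the spectrum of a polynomial $a$ lies in a convex lattice polygon $P$, then*
$$\sum_{k\text{ vertex of }P}|\hat a(k)|^2\le32\|a\|_1^2.$$

*Proof.* The lower boundary of $P$ is the graph of a convex function $\varphi$, which we extend to $\mathbb R$ by $+\infty$. Let $k_j=(s_j,\varphi(s_j))$, $s_1<\dots<s_n$, be the vertices on this graph, and put $\Sigma=(\sum_j|\hat a(k_j)|^2)^{1/2}$. By reflection, it suffices to show $\Sigma\le4\|a\|_1$. We may assume $\Sigma>0$.

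Set $\zeta_j=\hat a(k_j)/(\sqrt8\,\Sigma)$ and $\beta_j=(1-4|\zeta_j|^2)^{1/2}$, so that $\prod_j\beta_j^2\ge\frac12$. Define
$$g_0=0,\qquad g_j=\beta_jg_{j-1}+\zeta_je_{k_j}-\overline{\zeta_j}\,e_{-k_j}\,g_{j-1}^2.$$
For $|z|=1$ and $|\zeta|=|\zeta_j|$, we have
$$|\beta_jz+\zeta-\bar\zeta z^2|=|\beta_j+2\mathrm i\operatorname{Im}(\zeta\bar z)|\le1.$$
By the maximum principle, the left-hand side is at most one for all $|z|\le1$. Hence $|g_j|\le1$ by induction.

We claim that every frequency of the last term in the recursion lies in
$$O_j=\{(s,t):s<s_j,\ t<\varphi(s)\},$$
so that $g_j$ has spectrum in $\{k_1,\dots,k_j\}\cup O_j$. Suppose this holds for $j-1$. Let $(s,t)$ and $(s',t')$ be frequencies of $g_{j-1}$, and put $s''=s+s'-s_j$. Then $s$ and $s'$ lie strictly between $s''$ and $s_j$. We must show that
$$t+t'-\varphi(s_j)<\varphi(s'').$$
This is clear if $\varphi(s'')=\infty$. Otherwise let $\ell$ be the chord of $\varphi$ over $[s'',s_j]$. We have $t<\ell(s)$, because either $t<\varphi(s)$ or $(s,t)$ is a vertex. Likewise $t'<\ell(s')$. Since $\ell(s)+\ell(s')=\varphi(s'')+\varphi(s_j)$, the claim follows.

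The set $O_n$ does not meet $P$. Therefore
$$\|a\|_1\ge\Big|\int a\,\overline{g_n}\Big|=\sum_j\hat a(k_j)\overline{\zeta_j}\prod_{l>j}\beta_l\ge\frac\Sigma4.\qquad∎$$

For the disc, we need two facts about lattice points. First, Sierpiński's bound in the Gauss circle problem states that
$$\#\{k\in\mathbb Z^2:|k|^2\le X\}=\pi X+O(X^{1/3}).$$
Second, Balog and Bárány [1] proved that the number of vertices of $\operatorname{conv}\{k\in\mathbb Z^2:|k|\le N\}$ lies between two positive constant multiples of $N^{2/3}$.

**Theorem 4.4.** *Let $d=2$, $M>3N$ and $\rho^{-1}\le w\le\rho$. The following hold with constants depending only on $\rho$ and $\kappa$.*

1. *If $\Lambda=P\cap\mathbb Z^2$ for a convex lattice polygon $P=-P$ with $n_P$ vertices, then*
$$n_P\lesssim1/\lambda^*\lesssim n_P\log^2|\Lambda|.$$
2. *If $\Lambda=\{k\in\mathbb Z^2:|k|\le N\}$, then*
$$1/\lambda^*\asymp N^{2/3}.$$

*Both upper bounds are achieved by normalizations that depend only on $\Lambda$ and $M$.*

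*Proof.* By Lemma 4.3, we may apply Lemma 3.6 with $\omega_k=1/32$ at the vertices of $\operatorname{conv}\Lambda$ and $\omega_k=0$ elsewhere. Together with [1], this gives both lower bounds. For the upper bounds, we cover $\Lambda$ by cells and use Lemma 3.8.

For the polygon, divide $P$ into $n_P-2$ lattice triangles. By Pick's theorem, each has area at most $|\Lambda|$. So each barycentric coordinate of a lattice point in such a triangle is either zero or at least $1/(2|\Lambda|)$. Group these points by recording which of the sets
$$\{0\},\qquad((2/3)^{i+1},(2/3)^i],\quad i\ge0,$$
contains each coordinate. For $k,k'$ in one group, the points $k\pm2(k'-k)$ have nonnegative barycentric coordinates. Thus each group is a cell. One of the three coordinates is at least $1/3$, so there are $O(\log^2|\Lambda|)$ groups per triangle.

For the disc, let $P$ be the disc itself and put $\Delta(k)=N^2-|k|^2$. By Sierpiński's bound, only $O(N^{2/3})$ points of $\Lambda$ have $\Delta(k)<N^{2/3}$. We take these as singletons. The other points lie in the rings
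$$\{\eta\le\Delta<\tfrac54\eta\},\qquad\eta=(5/4)^iN^{2/3}\le N^2,\quad i\ge0.$$
Such a ring has radial width at most $\sqrt\eta/2$, so it is covered by $O(N/\sqrt\eta)$ subsets of diameter at most $\sqrt{\eta/12}$. For $k,k'$ in one subset and $t=\pm2$, we have
$$|k+t(k'-k)|^2=|k|^2+t\big(\Delta(k)-\Delta(k')\big)+t(t-1)|k-k'|^2\le|k|^2+\frac\eta2+\frac\eta2\le N^2.$$
Hence the lattice points in each subset form a cell. Summing the geometric series of the terms $N/\sqrt\eta$ gives $O(N^{2/3})$ cells in total. ∎

## 5 Conclusion

We determined how far the local rate of the Sinkhorn/GIS algorithm for Fourier constraints can be improved within the hypotheses of its convergence theorem. Under the assumptions of Theorems 4.2 and 4.4, the numbers of iterations per factor $\mathrm e$ are as follows.

| Frequencies | Standard normalization | Best normalization |
|---|---|---|
| interval $[-N,N]$ | $\asymp N$ | $(4+o(1))\log N$ |
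| cube $[-N,N]^d$ | $\asymp N^d$ | $(2^{d+1}+o(1))\log^dN$ |
| planar disc of radius $N$ | $\asymp N^2$ | $\asymp N^{2/3}$ |

All these rates concern the behavior near the solution. Several questions remain:

- Our normalizations converge globally by [16], but we do not bound the time needed to reach the local regime. We have not tested them numerically.
- The lower bounds do not cover normalizations chosen from the current iterate, momentum methods, or longer steps that violate nonnegativity or the bound on the column sums.
- We do not know the optimal rate for Euclidean balls in dimension $d\ge3$. The proof of Lemma 4.3 orders the vertices along a curve and has no evident analogue there.
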